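# Transmit power control beyond linear growth: exact conditions for stabilisation in all moments over interfering fading links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The available stability guarantees for transmit power control in non-linear wireless networked control systems (WNCSs) are only sufficient, and they need a linear growth bound on the plant. We ask which plants can be stabilised by any causal policy when the mean power is limited and the peak power is not. We consider discrete-time plants and mutually interfering links. The loss probability of Link $i$ is of order $s^{-d_i}$ at signal-to-interference-and-noise ratio $s$.

For an arbitrary plant, deterministic full-information policies and worst-case disturbances, we prove that exponential stabilisation in all moments at a common rate is equivalent to a deterministic Lyapunov condition. The condition involves only the interference graph and the exponents $d_i$. When it holds, it suffices to activate non-interfering links at a power that is affine in a Lyapunov function.

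We then compute the threshold for two classes of fully actuated plants, apart from some boundary cases. For decoupled polynomial loops with one link each, the dynamical degree must not exceed $1+d_i$. Below this value, a decentralised policy with a common clock bounds any given moment and the mean power, whatever the interference. For power-law interconnections, a cyclic small-gain condition is exact without interference. If all links interfere and all subsystems and couplings are superlinear, any cycle of couplings makes stabilisation impossible.

## 1 Introduction

In a wireless networked control system (WNCS), transmit power buys reliability at the price of battery life and interference. Before optimising this trade-off, one would like to know for which plants a stabilising power policy exists at all.

Much is known for linear plants. Power control for stabilisation and estimation is studied in [2,3], and with interference in [4]. Necessary and sufficient conditions are available for scheduling over fading channels [5] and for power adaptation over analogue fading channels [6].

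For non-linear plants, Maass et al. [1] extend the analysis of [7] to multiple interfering links, and compute constant powers that satisfy a sufficient stability condition. Varma et al. [8] design threshold policies for a single link. Both works bound the growth during packet losses linearly: in the network-induced error in [1], and in a Lyapunov function in [8]. The necessary conditions of [9] concern plants with bounded Jacobian and fixed channel statistics. To the best of our knowledge, the non-linear plants that power control can stabilise have not been characterised, even for one link.

With bounded powers, some growth restriction is unavoidable. If $x^+=x^2$ after each loss and $x(0)=2$, then $k$ consecutive losses give $x(k)=2^{2^k}$. This event is only exponentially unlikely, so every moment diverges. A battery, however, constrains the *mean* power, and a large power is cheap if it is rarely used.

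This observation is well known for retransmission protocols, where power adaptation makes the outage exponent grow geometrically with the number of rounds [10,11]. We borrow that mechanism and determine what it can achieve in a feedback loop with several interfering links. Critical growth exponents also occur, for a different reason, in adaptive control [12].

Our main contributions are the following. They concern discrete-time plants and links whose loss probabilities decay polynomially, with exponents $d_i$.

- We give a necessary and sufficient condition for an arbitrary plant to be exponentially stabilisable in all moments, at a common rate, by a deterministic full-information policy against worst-case disturbances (Theorem 1). The condition lets the Lyapunov function grow from $V$ to $V^{1+d_i}$ when Link $i$ fails. For bounded powers it reduces to linear growth.
- For cascades of fully actuated polynomial subsystems, we show that a dynamical degree below an explicit threshold allows any given moment to be bounded with bounded mean power. The threshold cannot be raised for subsystems that are not driven by the others (Theorem 2).
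- The policy that achieves this is decentralised. Each node uses only its own state and a common clock (Proposition 1).
- For fully actuated power-law interconnections, we obtain an exact cyclic small-gain condition without interference. Under full interference, with superlinear subsystems and couplings, we obtain a condition that is exact apart from its boundary (Theorem 3).

*Notation:* $|\cdot|$ is the Euclidean norm, $\|p\|:=\sum_i|p_i|$, $s_+:=\max\{s,0\}$ and $\langle x\rangle:=\ln(e+|x|)$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $\mathbb R_{\ge0}$ that vanish at zero. In proofs, $c$ and $C$ are positive constants that may change from line to line.

## 2 Setup description

### 2.1 Plant and controller

Let $\mathcal L:=\{1,\dots,\ell\}$ be the set of links, and let $R(k)\subset\mathcal L$ be the set of links that deliver their packet in slot $k$. We consider

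$$x(k+1)=f\big(x(k),u(k),w(k),R(k)\big).\tag{1}$$

Here $x\in\mathbb R^{n_x}$ is the state and $w\in\mathbb R^{n_w}$ is a disturbance. The decision $u$ lies in an arbitrary set and is taken before $R(k)$ is known. No regularity is required of $f$.

The model covers controller design, in which case $u$ holds the contents of the packets. It also covers emulation under periodic sampling, in which case $u$ is absent and $x$ collects the plant state, the controller state and the network-induced error.

### 2.2 Wireless network

Link $i$ uses the power $p_i\ge0$, and $p_i=0$ means that it is not scheduled. As in [1], its signal-to-interference-and-noise ratio is

$$\mathrm{SINR}_i(p):=\frac{g_{ii}p_i}{\sigma_i^2+\sum_{j\ne i}g_{ji}p_j},$$

where $g_{ii},\sigma_i^2>0$ and $g_{ji}\ge0$.

**Standing Assumption 1.** Given the past and $p(k)=p$, the links deliver independently, with probabilities $\Phi_i(\mathrm{SINR}_i(p))$. Moreover, $\Phi_i(0)=0$, and there are $c_1,c_2,d_i>0$ such that

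$$c_1(1+s)^{-d_i}\le1-\Phi_i(s)\le c_2(1+s)^{-d_i}\quad\text{for all }s\ge0.\tag{2}$$

The exponent $d_i$ is the *diversity order* of the link [13]. The Rayleigh outage model $\Phi_i(s)=\exp(-a/s)$ used in [1] has $d_i=1$.

**Standing Assumption 2.** Interference is mutual: $g_{ij}>0$ if and only if $g_{ji}>0$.

The *interference graph* joins $i\neq j$ when $g_{ij}>0$. A set of links is *independent* if no two of them are joined. For $S\subset\mathcal L$, let

$$d(S):=\sum_{i\in S}d_i,\qquad D(S):=\max\{d(I):I\subset S\text{ independent}\}.$$

Writing $\Pr_p$ for the law of $R$ under the power vector $p$, we also define

$$\rho_*:=\inf_p\ \Pr\nolimits_p\{R\text{ is independent}\}.$$

Without interference, $\rho_*=1$.

**Lemma 1.** There are $c,C>0$ such that the following hold.

(a) $\rho_*>0$.

(b) $\Pr_p\{R\cap S=\emptyset\}\ge c(1+\|p\|)^{-D(S)}$ for all $p$ and $S$.

(c) $\Pr_p\{R=I\setminus S\}\ge c(1+\|p\|)^{-d(S)}\Pr_p\{R=I\}$ for all $p$ and $S\subset I\subset\mathcal L$.

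(d) Let $I$ be independent, with $p_i=P>0$ on $I$ and $p_i=0$ elsewhere. Then $R\subset I$ almost surely, and $\Pr_p\{R=I\setminus S\}\le CP^{-d(S)}$ for all $S\subset I$.

**PROOF:** Let $q_i$ be the loss probability of Link $i$. Since $\mathrm{SINR}_i\le g_{ii}\|p\|/\sigma_i^2$, (2) gives $q_i\ge c(1+\|p\|)^{-d_i}$. Together with $\Pr_p\{R=I\setminus S\}\ge\Pr_p\{R=I\}\prod_{i\in S}q_i$, this proves (c).

If $i$ and $j$ are joined, then $\mathrm{SINR}_i\,\mathrm{SINR}_j\le g_{ii}g_{jj}/(g_{ij}g_{ji})$. Hence there is $s_0$, not depending on $p$, such that $J:=\{i:\mathrm{SINR}_i>s_0\}$ is independent. For $i\notin J$ we have $q_i\ge c_1(1+s_0)^{-d_i}$. Thus $\Pr_p\{R\subset J\}\ge c$, which proves (a). Also $\prod_{i\in S}q_i\ge c(1+\|p\|)^{-d(S\cap J)}$, which proves (b). In (d), $\mathrm{SINR}_i=g_{ii}P/\sigma_i^2$ on $I$, and (2) applies. ∎

### 2.3 Policies and stability notions

A *policy* chooses $(u(k),p(k))$ as an arbitrary deterministic function of $x(0)$ and $(R(t),w(t))_{t<k}$. A *disturbance* chooses $w(k)$ as a function of $R(0),\dots,R(k)$. Deterministic sequences are a special case. Every expectation below is therefore a finite sum.

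**Definition 1.** Let $m>0$ and $\rho\in(0,1)$. The WNCS (1) is *$(m,\rho)$-stabilisable* if there are a policy, $P_0\ge0$ and $\alpha,\gamma\in\mathcal K_\infty$ such that

$$\mathbb E\big\{|x(k)|^m+(\|p(k)\|-P_0)_+\big\}\le\rho^k\alpha(|x(0)|)+\sum_{t<k}\rho^{k-1-t}\,\mathbb E\{\gamma(|w(t)|)\}\tag{3}$$

for all $k$, $x(0)$ and disturbances. It is *stabilisable in all moments* if there is $\rho_0\in(0,1)$ such that it is $(m,\rho_0^m)$-stabilisable for every $m>0$.

Inequality (3) is exponential input-to-state stability in expectation, for the state and for the power in excess of a base level $P_0$. For constant powers the excess can be taken to be zero. The rate $\rho_0^m$ means that every norm $\mathbb E\{|x(k)|^m\}^{1/m}$ decays at the same rate $\rho_0$.

Most of our negative results exclude much weaker properties than (3).

**Definition 2.** The WNCS (1) is *explosive* if there is $r>0$ with the following property. No policy, $m>0$ and $M\ge2$ satisfy

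$$\mathbb E\{|x(k)|^m+\|p(k)\|\}\le M^{k+1}\tag{4}$$

for all $k$, all $|x(0)|\le r$ and all deterministic disturbances bounded by $r$.

## 3 Stability results

### 3.1 A necessary and sufficient condition

**Theorem 1.** For the WNCS (1), the following are equivalent.

(i) It is $(m,\rho)$-stabilisable for some $m>0$ and some $\rho<\rho_*$.

(ii) There are a function $V$, a feedback $\kappa(x)$, independent sets $I(x)\subset\mathcal L$, constants $\eta\in(0,1)$ and $L>0$, and $\alpha,\gamma\in\mathcal K_\infty$ such that $|x|\le V(x)\le\alpha(|x|)$ and

$$V\big(f(x,\kappa(x),w,I(x))\big)\le\eta V(x)+\gamma(|w|),\tag{5}$$

$$V\big(f(x,\kappa(x),w,I(x)\setminus S)\big)\le LV(x)\big(1+V(x)\big)^{d(S)}+\gamma(|w|)\tag{6}$$

for all $x$, all $w$ and all non-empty $S\subset I(x)$.

(iii) It is stabilisable in all moments.

Under (ii), for any $m>0$ and $\rho_0\in(\eta,1)$, the policy

$$u=\kappa(x),\qquad p_i=\begin{cases}P\,(1+V(x)^m),&i\in I(x),\\0,&i\notin I(x),\end{cases}\tag{7}$$

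achieves (3) with $\rho=\rho_0^m$ whenever $P$ is large enough.

**PROOF:** See Appendix A. ∎

Condition (ii) contains neither probabilities nor powers. Stabilisability in all moments therefore depends on the network only through the interference graph and the diversity orders. The values of the gains, the noise levels and the shape of $\Phi_i$ affect only $P$. Memory, unequal powers and simultaneous use of interfering links never enlarge this class of plants. Without interference, exponential stabilisability in one moment implies it in all moments.

**Corollary 1.** Suppose that only policies with uniformly bounded powers are admitted in Definition 1, where the bound may depend on $m$. Then Theorem 1 holds with the factor $(1+V(x))^{d(S)}$ deleted from (6), and the factor $1+V(x)^m$ deleted from (7).

**PROOF:** See Appendix A. ∎

A linear growth assumption of the type used in [8] is thus necessary in this setting when powers are bounded. The exponent $d(S)$ in (6) is exactly what is gained by constraining only the mean.

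**Remark 1.** The constant $\rho_*$ in (i) cannot be increased. Let $x^+=x$ when $R$ is independent, and $x^+=0$ otherwise. Constant powers achieve every rate $\rho\in(\rho_*,1)$, yet (5) is impossible. For two Rayleigh links, the arithmetic–geometric mean inequality gives $\rho_*=1-\exp\big(-2a\sqrt{g_{12}g_{21}/(g_{11}g_{22})}\big)$.

**Remark 2.** Real transmitters saturate at some $P_{\max}$. Under (7) with bounded disturbances, $\bar P:=\sup_k\mathbb E\{\|p(k)\|\}$ is finite. By Markov's inequality, the saturated and unsaturated loops coincide for $T$ slots with probability at least $1-T\bar P/P_{\max}$.

### 3.2 The cost of long outages

The next lemma is our tool for explicit converses. Its recursion is the one that governs power-controlled retransmissions [10,11], applied here to arbitrary feedback policies and changing sets of interfering links.

**Lemma 2.** There is $C_0$, depending only on the network, with the following property. Let $S_0,\dots,S_{k-1}$ be non-empty sets of links, and set

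$$E_t:=\{R(s)\cap S_s=\emptyset\text{ for all }s<t\},\qquad\Pi_t:=\prod_{s<t}\big(1+D(S_s)\big).$$

If a solution satisfies (4) at times $0,\dots,k$ with $M\geq 2$, and $|x(k)|\ge X>0$ on $E_k$, then

$$m\ln X\le C_0\,\Pi_k\ln M.\tag{8}$$

**PROOF:** Write $D=D(S_t)$. Lemma 1(b), Jensen's inequality and (4) give

$$\Pr\{E_{t+1}\}\ge c\Pr\{E_t\}\,\mathbb E\{1+\|p(t)\|\mid E_t\}^{-D}\ge c\Pr\{E_t\}^{1+D}(1+M^{t+1})^{-D}.$$

Hence $\xi_t:=-\ln\Pr\{E_t\}$ satisfies $\xi_0=0$ and

$$\frac{\xi_{t+1}}{\Pi_{t+1}}\le\frac{\xi_t}{\Pi_t}+\frac{C(t+1)\ln M}{\Pi_{t+1}}.$$

Since $\Pi_t\ge(1+\min_id_i)^t$, summation gives $\xi_k\le C\Pi_k\ln M$. Finally, $X^me^{-\xi_k}\le M^{k+1}$ and $k+1\le C\Pi_k$. ∎

## 4 Explicit thresholds

### 4.1 Polynomial plants

Partition the links into non-empty *nodes* $A_1,\dots,A_N$, and let $D_j:=D(A_j)$. The links of Node $j$ carry the same packet, and $\theta_j\in\{0,1\}$ indicates that at least one of them delivers. Consider the cascade

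$$x_j^+=\varphi_j(x_j)+\psi_j(x_1,\dots,x_{j-1})+\theta_ju_j+w_j,\qquad j=1,\dots,N,\tag{9}$$

where $x_j,u_j,w_j\in\mathbb R^{n_j}$ and each $|\psi_j|$ is bounded by a polynomial. A policy is *decentralised* if $u_j(k)$ and the powers of Node $j$ depend only on $k$ and $x_j(0),\dots,x_j(k)$.

For a polynomial map $\varphi$, let $F_k(x,v_0,\dots,v_{k-1})$ be the state of $x^+=\varphi(x)+v$ after $k$ steps. Thus $F_0(x)=x$ and

$$F_{k+1}(x,v_0,\dots,v_k)=F_k(\varphi(x)+v_0,v_1,\dots,v_k).\tag{10}$$

Let $\delta_k\geq 1$ be the total degree of $F_k$. By composition, $\delta_{k+l}\le\delta_k\delta_l$, so the limit

$$\lambda(\varphi):=\lim_{k\to\infty}\delta_k^{1/k}$$

exists. We call it the *dynamical degree*. It is the version with inputs of a standard invariant, whose logarithm is known as algebraic entropy [14,15]. It can be smaller than $\deg\varphi$.

**Theorem 2.** Consider (9) with polynomial $\varphi_j$ and any interference graph.

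(a) Suppose that $\lambda(\varphi_j)<1+D_j$ for all $j$. Then, for every $m>0$, there are a decentralised policy and $C,\nu>0$ such that

$$\mathbb E\{|x(k)|^m+\|p(k)\|\}\le C\,2^{-k/N}(1+|x(0)|)^\nu+C(1+r)^\nu\tag{11}$$

for all $k$, $x(0)$, $r\ge0$ and disturbances bounded by $r$.

(b) Suppose that $\lambda(\varphi_j)>1+D_j$ and $\psi_j=0$ for some $j$. Then no policy, centralised or not, achieves (11) for any $m,C,\nu>0$. If this $\varphi_j$ has rational coefficients, the WNCS is explosive.

**PROOF:** See Appendix C. ∎

For decoupled loops, each node therefore has the same threshold as if it were alone in the network.

### 4.2 Interconnections with cycles

Interference does matter when subsystems drive each other. Consider scalar subsystems with one link each,

$$x_i^+=\sum_{j=1}^\ell c_{ij}|x_j|^{b_{ij}}+\theta_iu_i+w_i,\qquad i\in\mathcal L,\tag{12}$$

where $c_{ij}\ge0$, $b_{ij}\ge1$, and $\theta_i$ indicates that $i\in R$. The *coupling graph* has an arc $j\to i$ when $c_{ij}>0$. Its cycles include the loops $i\to i$.

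**Theorem 3.** Consider (12).

(a) Suppose that there is no interference. If every cycle of the coupling graph satisfies

$$\prod_{\text{arcs }j\to i\text{ of the cycle}}\frac{b_{ij}}{1+d_i}\le1,\tag{13}$$

then the WNCS is stabilisable in all moments. Otherwise it is explosive.

(b) Suppose that every two links interfere, that $c_{ii}>0$ for all $i$, and that $b_{ij}>1$ on all arcs. If the only cycles are loops and $b_{ii}<1+d_i$ for all $i$, then the conclusion of Theorem 2(a) holds. If there is any other cycle, or if $b_{ii}>1+d_i$ for some $i$, then the WNCS is explosive.

**PROOF:** See Appendix D. ∎

Condition (13) has the form of a cyclic small-gain condition [16], but it constrains exponents. The coefficients $c_{ij}$ may be arbitrarily large.

## 5 Decentralised power control policies

Policy (7) needs a coordinator to select $I(x)$. If each node simply raised its power with its own state, nodes with comparable states would jam each other. We avoid this by confining the logarithm of each power to a sparse geometric sequence that moves with the clock. For most of the time, the sequences of different nodes are far apart, so the strongest node is received almost as if it were alone.

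Consider (9), with $\varphi_j$ not necessarily polynomial. Suppose that there are functions $Y_j$ and constants $B>0$ and $b_j\in[1,1+D_j)$ such that, for all $x$ and $v$,

$$\langle x\rangle\le Y_j(x)\le B\langle x\rangle,\qquad Y_j(\varphi_j(x)+v)\le b_jY_j(x)+B\langle v\rangle.\tag{14}$$

Choose independent sets $I_j\subset A_j$ with $d(I_j)=D_j$. Choose distinct numbers $\beta_j\in(b_j,1+D_j)$, and then $\Delta>0$ so large that

$$\beta_j-D_j(1-e^{-\Delta})<1,\qquad\beta_je^{-\Delta}\le\tfrac12\qquad\text{for all }j.\tag{15}$$

Given a spacing $h\ge1$ and deterministic weights $K_j[n]>0$, the policy is as follows.

1. Time is divided into rounds $n=0,1,\dots$. Round $n$ is *short* if, for all $i\ne j$, the number $n\ln(\beta_i/\beta_j)$ is at distance at least $\Delta$ from $h\mathbb Z$. Otherwise it is *long*.
2. A short round has $\tau_n=1$ slot, in which all nodes transmit. A long round has $\tau_n=N$ slots, one for each node.
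3. Let $x_j[n]$ be the state at the start of round $n$. Node $j$ computes its *level*
$$z_j[n]:=\min\big\{z\in\mathcal Z_j[n]:z\ge K_j[n]\,Y_j(x_j[n])\big\},\qquad\mathcal Z_j[n]:=\{\beta_j^ne^{hs}:s\in\mathbb Z\}.$$
4. In its slot, Node $j$ sends $u_j=-\varphi_j(x_j)$, evaluated at the current state, with power $e^{z_j[n]}$ on each link of $I_j$. All its other powers are zero.

**Proposition 1.** Under (14), for every $m>0$ there are $h$ and bounded weights $K_j[n]$ for which this policy achieves (11).

**PROOF:** See Appendix B. ∎

The policy needs no acknowledgements, no messages between nodes and no knowledge of the values of the channel gains.

## 6 Examples

All links below are Rayleigh links, so $d_i=1$.

**A scalar plant.** By Theorem 3(a), $x^+=|x|^b+\theta u+w$ with $b\ge1$ is stabilisable in all moments if $b\le2$, and explosive if $b>2$.

**Two cubic plants.** Let $\varphi(x)=(x_2,x_1^3)$ and $\tilde\varphi(x)=(x_2,x_1x_2^2)$. The coefficients are non-negative, so no terms cancel in (10). The degrees of the second components obey $\delta_{k+1}=3\delta_{k-1}$ and $\delta_{k+1}=2\delta_k+\delta_{k-1}$, respectively. Hence $\lambda(\varphi)=\sqrt3$ and $\lambda(\tilde\varphi)=1+\sqrt2$.

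By Theorem 2, any number of copies of the first plant, with one link each, can share a channel and satisfy (11). The second plant is explosive over any number of mutually interfering links, but two non-interfering links suffice for (11).

**A cycle.** The plant $x_i^+=x_1^2+x_2^2+\theta_iu_i+w_i$, $i=1,2$, is stabilisable in all moments when $g_{12}=g_{21}=0$. By Theorem 3(b), it is explosive for all positive cross gains, however small.

**An exact transmission interval.** Consider the bilinear plant

$$\dot x_1=x_1+\theta u_1,\qquad\dot x_2=x_1x_2+\theta u_2$$

over one link, with $\theta u$ held constant over slots of length $\tau$. A delivered packet can bring the state to zero in one slot. Indeed, $u_1$ can be chosen so that $x_1(\tau)=0$, and $x_2(\tau)$ is then affine in $u_2$ with positive slope. During a loss, $x_2e^{-x_1}$ is constant. The function

$$V(x):=(1+|x_2|e^{-x_1})e^{2|x_1|}-1\ge|x|$$

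therefore satisfies $1+V^+\le(1+V)^2$ after a loss, provided that $e^\tau\le2$. In that case (5) and (6) hold.

On the other hand, $k$ losses from $x=(1,1)$ give $\ln x_2=e^{k\tau}-1$. This contradicts (8) for large $k$ if $e^\tau>2$. The sampled plant is thus stabilisable in all moments **if and only if $\tau\le\ln2$**. With bounded powers, the same trajectory makes every moment diverge for every $\tau>0$.

## 7 Conclusions

We characterised the discrete-time plants that can be exponentially stabilised in all moments by transmit power control over interfering links of finite diversity order. For fully actuated polynomial loops and power-law interconnections we computed the thresholds, and for cascades we gave a decentralised policy.

Several cases remain open. Theorem 1 does not describe stabilisation of a single moment at a rate $\rho\ge\rho_*$. Theorems 2 and 3(b) do not decide the case of equality. Finally, the constants in Section 5 are very large, so that policy establishes what is achievable and would need tuning for practical use.

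## Appendix A. Proof of Theorem 1 and Corollary 1

We first note that (5) and (6) are preserved by taking powers. Let $V\ge0$ satisfy them, and let $s>0$ and $\eta_1\in(\eta,1)$. We have

$$\eta V+\gamma\le\max\Big\{\eta_1V,\frac{\eta_1\gamma}{\eta_1-\eta}\Big\},$$

and $(a+b)^s\le2^s(a^s+b^s)$ for $a,b\ge0$. Hence $V^s$ satisfies (5) and (6) with $\eta_1^s$ in place of $\eta$, and with new $L$ and $\gamma$.

**(ii) implies (iii).** Fix $m>0$ and $\eta<\eta_1<\rho_0$, and let $W:=V^m$. Under (7), Lemma 1(d) shows that $R\subset I(x)$ and that

$$\Pr\{R=I(x)\setminus S\}\le CP^{-d(S)}(1+W(x))^{-d(S)}.$$

The last factor cancels the corresponding factor in (6) for $W$. Therefore, for some $\tilde\gamma\in\mathcal K_\infty$,

$$\mathbb E\{W(x(k+1))\}\le\Big(\eta_1^m+C\sum_{S\ne\emptyset}P^{-d(S)}\Big)\mathbb E\{W(x(k))\}+\mathbb E\{\tilde\gamma(|w(k)|)\}.$$

For large $P$, the bracket is at most $\rho_0^m$. Since $|x|^m+(\|p\|-\ell P)_+\le(1+\ell P)W(x)$, iteration gives (3).

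**(iii) implies (i).** By Lemma 1(a), $\rho_0^m<\rho_*$ for large $m$.

**(i) implies (ii).** *Step 1: a value function.* We use a game version of the available storage [17]. Let $P_0,\alpha,\gamma$ be as in (3). Fix $\bar\rho\in(\rho,\rho_*)$ and set $K:=(1-\rho/\bar\rho)^{-1}$. For an initial state $x$, a policy $\pi$, a disturbance $w$ and a horizon $T\geq 0$, let

$$J(x,\pi,w,T):=\mathbb E\Big\{\sum_{k=0}^T\frac{|x(k)|^m+(\|p(k)\|-P_0)_+}{\bar\rho^{\,k}}-K\sum_{t=0}^{T-1}\frac{\gamma(|w(t)|)}{\bar\rho^{\,t+1}}\Big\},$$

and define $W(x):=\inf_\pi\sup_{w,T}J(x,\pi,w,T)$.

Multiplying (3) by $\bar\rho^{-k}$ and summing shows that $J\le K\alpha(|x|)$ for the stabilising policy. Taking $T=0$ gives a lower bound for every policy. Thus

$$|x|^m\le W(x)\le K\alpha(|x|).$$

*Step 2: a one-step inequality.* Choose $\varepsilon\in(0,1)$ so small that $2^\ell\varepsilon<\rho_*$ and

$$\eta:=\frac{(1+\varepsilon)\bar\rho}{\rho_*-2^\ell\varepsilon}<1.$$

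Fix $x$, and choose $\pi$ with $\sup_{w,T}J\le(1+\varepsilon)W(x)$. For $x\ne0$ this is possible because $W(x)>0$. For $x=0$ we take the stabilising policy. Let $(u,p)$ be the first decision of $\pi$, and set

$$U_R:=\sup_v\big[W(f(x,u,v,R))-K\gamma(|v|)\big].$$

Taking $v=0$ shows that $U_R\ge0$. We claim that

$$(\|p\|-P_0)_++\frac1{\bar\rho}\sum_R\Pr\nolimits_p\{R\}\,U_R\le(1+\varepsilon)W(x),\tag{A.1}$$

where the sum is over the sets $R$ of positive probability.

To see this, choose any $v_R$ for each $R$, and let $x_R:=f(x,u,v_R,R)$. The continuation $\pi_R$ of $\pi$ after $(R,v_R)$ is a policy started at $x_R$. Hence, for any $\varepsilon'>0$, there are a disturbance $w_R$ and a horizon $T_R$ with

$$J(x_R,\pi_R,w_R,T_R)\ge W(x_R)-\varepsilon'.$$

Extending a horizon with zero disturbances does not decrease $J$, so we may take all $T_R$ equal to some $T$. Let $w$ be the disturbance that plays $v_R$ when $R(0)=R$ and then follows $w_R$. Then

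$$J(x,\pi,w,T+1)\ge(\|p\|-P_0)_++\frac1{\bar\rho}\sum_R\Pr\nolimits_p\{R\}\big[W(x_R)-\varepsilon'-K\gamma(|v_R|)\big].$$

Letting $\varepsilon'\to0$ and taking the supremum over the $v_R$ proves (A.1).

*Step 3: selection of an independent set.* The independent sets $I$ with $\Pr_p\{R=I\}\ge\varepsilon$ have total probability at least $\rho_*-2^\ell\varepsilon$. By (A.1), one of them satisfies $U_I\le\eta W(x)$. Put $I(x):=I$ and $\kappa(x):=u$. This gives (5) for $W$.

Inequality (A.1) also gives $\|p\|\le P_0+2W(x)$. By Lemma 1(c), for $S\subset I$,

$$\Pr\nolimits_p\{R=I\setminus S\}\ge c\,\varepsilon\,(1+P_0+2W(x))^{-d(S)}.$$

A further use of (A.1) yields $U_{I\setminus S}\le CW(x)(1+W(x))^{d(S)}$, with $C$ independent of $x$. This is (6) for $W$. By the opening observation, $V:=W^{1/m}$ satisfies (ii).

**Corollary 1.** For sufficiency, repeat the first implication with the constant power $P$ on $I(x)$. For necessity, let $P_{\max}$ bound $\|p(k)\|$ under the stabilising policy. Restrict the infimum defining $W$ to the policies that obey this bound. This class is closed under continuation, so (A.1) still holds. In Step 3, Lemma 1(c) now bounds $\Pr_p\{R=I\setminus S\}$ below by a constant, so $U_{I\setminus S}\le CW(x)$. ∎

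## Appendix B. Proof of Proposition 1

*Step 1: growth over a round.* Let $y_j(k):=Y_j(x_j(k))$ and $y_0:=\langle r\rangle$. All these numbers are at least one. Since $\psi_j$ is polynomially bounded, $\langle\psi_j+w_j\rangle\le C\max_{0\le i<j}y_i$. Hence (14) gives

$$y_j(k+1)\le(1-\theta_j(k))\,b_jy_j(k)+C\max_{0\le i<j}y_i(k).$$

In particular, $\max_{0\le i<j}y_i$ grows by at most a constant factor per slot, and a round has at most $N$ slots.

Let $y_j[n]$ be the value at the start of round $n$, and let $\theta_j[n]$ indicate that Node $j$ delivers in that round. It follows that there is $C_1\ge1$, independent of $h$ and of the weights, such that

$$y_j[n+1]\le(1-\theta_j[n])\,b_j^{\tau_n}y_j[n]+C_1\max_{0\le i<j}y_i[n],\tag{B.1}$$

$$y_j(k)\le C_1\max_{0\le i\le N}y_i[n]\quad\text{for every slot }k\text{ of round }n.\tag{B.2}$$

*Step 2: long rounds are rare.* Fix $i\ne j$ and let $\omega:=|\ln(\beta_i/\beta_j)|>0$. For $T$ consecutive values of $n$, the numbers $n\omega$ come within $\Delta$ of at most $(T\omega+2\Delta)/h+1$ multiples of $h$. Each multiple is within $\Delta$ of at most $2\Delta/\omega+1$ of these numbers. Summing over pairs, any $T$ consecutive rounds satisfy

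$$\sum\tau_n\le T+C_2(T/h+1),$$

with $C_2$ independent of $h\ge1$.

Choose $h$ large and $\varepsilon>0$ small, so that $(1+\varepsilon)b_j^{1+C_2/h}\le\beta_j$ for all $j$. Define

$$a_j[n]:=\sup_{T\ge0}\ \prod_{t=n}^{n+T-1}\frac{(1+\varepsilon)b_j^{\tau_t}}{\beta_j}.$$

Then $1\le a_j[n]\le\bar a:=\max_ib_i^{C_2}$, and

$$(1+\varepsilon)\,b_j^{\tau_n}a_j[n+1]\le\beta_ja_j[n].\tag{B.3}$$

*Step 3: the levels.* Set

$$Q:=2e^h\bar a\,C_1(1+1/\varepsilon),\qquad K_j[n]:=mC_1Q^{N-j}a_j[n].$$

For the index $0$, put $K_0:=mC_1Q^N$ and $z_0:=K_0y_0$ in every round. We claim that

$$z_j[n+1]\le\max\Big\{(1-\theta_j[n])\,\beta_jz_j[n],\ \tfrac12\max_{0\le i<j}z_i[n]\Big\}.\tag{B.4}$$

Apply $s+t\le\max\{(1+\varepsilon)s,(1+1/\varepsilon)t\}$ to (B.1) and multiply by $K_j[n+1]$. For the first term use (B.3). For the second use $K_j[n+1]\le\bar aK_i[n]/Q$, valid for $i<j$. Since $K_i[n]y_i[n]\le z_i[n]$, we obtain

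$$K_j[n+1]\,y_j[n+1]\le\max\Big\{(1-\theta_j[n])\,\beta_jz_j[n],\ \tfrac12e^{-h}\max_{0\le i<j}z_i[n]\Big\}.$$

The level $z_j[n+1]$ is the left-hand side rounded up to $\mathcal Z_j[n+1]$. If the first term is the larger, rounding cannot exceed it, because $\beta_jz_j[n]\in\mathcal Z_j[n+1]$. Otherwise, we use that rounding multiplies a number by at most $e^h$. This proves (B.4).

*Step 4: drift of the largest power.* Let $Z_n:=\max_{1\le j\le N}e^{z_j[n]}\ge1$. By (B.4),

$$Z_{n+1}\le\sum_{j=1}^N(1-\theta_j[n])\,e^{\beta_jz_j[n]}+Z_n^{1/2}+e^{z_0}.$$

We condition on the history up to the start of round $n$ and bound the $j$-th term of the sum.

Suppose first that the round is long, or that it is short and Node $j$ has the highest level. In a short round, the levels of different nodes differ by a factor of at least $e^\Delta$. In both cases, every link that interferes with $I_j$ uses a power of at most $\exp(e^{-\Delta}z_j[n])$ while Node $j$ transmits. Each link of $I_j$ therefore has $\mathrm{SINR}\ge c\exp((1-e^{-\Delta})z_j[n])$. By (2), the conditional expectation of the $j$-th term is at most

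$$C\exp\Big(\big[\beta_j-D_j(1-e^{-\Delta})\big]z_j[n]\Big).$$

In the remaining case $z_j[n]\le e^{-\Delta}\ln Z_n$, and the term is at most $Z_n^{1/2}$ by (15).

By the first inequality in (15), there is thus $\vartheta<1$ such that

$$\mathbb E\{Z_{n+1}\mid\text{history}\}\le CZ_n^\vartheta+e^{z_0}\le\tfrac12Z_n+C'e^{z_0}.$$

Hence $\mathbb E\{Z_n\}\le2^{-n}Z_0+2C'e^{z_0}$. Here $e^{z_0}=(e+r)^{K_0}$, and $Z_0\le(e+|x(0)|)^C$ by (14).

Finally, let slot $k$ lie in round $n$, so that $n\ge k/N-1$. We have $\|p(k)\|\le\ell Z_n$. Since $z_i[n]\ge mC_1y_i[n]$, (B.2) gives

$$|x_j(k)|^m\le e^{my_j(k)}\le Z_n+e^{z_0}.$$

This proves (11). ∎

## Appendix C. Proof of Theorem 2

**(a)** By Proposition 1, it suffices to verify (14) for a polynomial $\varphi$ and any $b>\lambda(\varphi)$. Choose $T\ge1$ with $\delta_T\le b^T$.

Regard $F_k(x,\cdot)$ as a polynomial map in $(v_0,\dots,v_{k-1})$. Let $H_k(x)$ be the sum of the absolute values of all its coefficients. Then $H_0(x)=\|x\|$ and $H_k(x)\le C_k(1+|x|)^{\delta_k}$. Substituting $v_0=v$ in (10) gives

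$$H_k(\varphi(x)+v)\le H_{k+1}(x)(1+|v|)^{\delta_{k+1}}.$$

Define $Y(x):=\max_{0\le k<T}b^{-k}\langle H_k(x)\rangle$. Then $\langle x\rangle\le Y(x)\le C\langle x\rangle$. For $k<T$,

$$b^{-k}\langle H_k(\varphi(x)+v)\rangle\le b\cdot b^{-(k+1)}\langle H_{k+1}(x)\rangle+\delta_{k+1}\langle v\rangle.$$

If $k+1<T$, the first term on the right is at most $bY(x)$. If $k+1=T$, it is at most $b\langle x\rangle+C\le bY(x)+C$, because $\delta_T\le b^T$. Since $\langle v\rangle\ge1$, (14) follows.

**(b)** Write $\varphi=\varphi_j$ and $\Lambda=1+D_j$. We apply Lemma 2 with $S_t=A_j$, so that $\Pi_k=\Lambda^k$. On $E_k$, whatever the policy,

$$x_j(k)=F_k\big(x_j(0),w_j(0),\dots,w_j(k-1)\big).$$

Take a component of $F_k$ that contains a monomial of degree $\delta_k$, with multi-index $\mu$ and coefficient $a_k\ne0$. Substitute $r\cos\omega_s$ for its $s$-th scalar variable. A monomial contributes to the Fourier coefficient at frequency $\mu$ only if its multi-index is at least $\mu$ in every entry. As the degree of $\mu$ is maximal, only the chosen monomial contributes, and the Fourier coefficient equals $a_k(r/2)^{\delta_k}$.

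Consequently there are an initial state and a deterministic disturbance, with entries in $[-r,r]$, such that

$$|x(k)|\ge|a_k|(r/2)^{\delta_k}\quad\text{on }E_k.\tag{C.1}$$

Suppose that (11) holds. Then these data satisfy (4) with $M=C(1+r)^\nu$ for some $C\geq 2$. Fix $k$, insert (C.1) into (8), divide by $\ln r$ and let $r\to\infty$. This gives $m\delta_k\le C_0\nu\Lambda^k$ for every $k$, which contradicts $\lambda(\varphi)>\Lambda$.

Now let the coefficients of $\varphi$ be rational, with common denominator $q$. By (10) and induction, $q^{\delta_0+\dots+\delta_{k-1}}F_k$ has integer coefficients. Hence $|a_k|\ge q^{-(\delta_0+\dots+\delta_{k-1})}$.

Since $\delta_k/\Lambda^k\to\infty$, there are infinitely many $k$ such that $\delta_t/\Lambda^t\le\delta_k/\Lambda^k$ for all $t\le k$. For these $k$,

$$\delta_0+\dots+\delta_{k-1}\le\delta_k\sum_{s\ge1}\Lambda^{-s}=\delta_k/D_j.$$

With the fixed value $r=2e\,q^{1/D_j}$, (C.1) gives $|x(k)|\ge e^{\delta_k}$ on $E_k$. If (4) held for all data of norm at most $r\sqrt{n_x}$, then (8) would give $m\delta_k\le C_0\Lambda^k\ln M$ for infinitely many $k$. This is impossible, so the WNCS is explosive. ∎

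## Appendix D. Proof of Theorem 3

We use the following fact. If $b>1$, $\zeta_{s+1}\ge c\,\zeta_s^b$ and $\zeta_0$ is large enough, then

$$\ln\zeta_s\ge b^s\quad\text{for all }s.\tag{D.1}$$

Indeed, with $c':=(-\ln c)_+/(b-1)$, we have $\ln\zeta_{s+1}-c'\ge b(\ln\zeta_s-c')$.

**(a), sufficiency.** Give the arc $j\to i$ the weight $b_{ij}/(1+d_i)$. Let $\mu_j\ge1$ be the largest product of weights along a walk starting at $j$, including the empty walk. It is finite by (13), and $b_{ij}\mu_i\le(1+d_i)\mu_j$ on every arc. Take

$$V(x):=\sum_i\big(|x_i|+|x_i|^{\mu_i}\big),\qquad I(x):=\mathcal L,\qquad\kappa_i(x):=-\sum_jc_{ij}|x_j|^{b_{ij}}.$$

If Link $i$ delivers, then $x_i^+=w_i$. This gives (5). If $i$ belongs to the lost set $S$, then for $s\in\{1,\mu_i\}$,

$$|x_i^+|^s\le C\sum_{j:\,c_{ij}>0}|x_j|^{sb_{ij}}+C|w|^s.$$

When $V(x)\le1$, each term of the sum is at most $V(x)$. When $V(x)>1$, we have $|x_j|\le V(x)^{1/\mu_j}$, so each term is at most $V(x)^{1+d_i}$. Since $d_i\le d(S)$, (6) holds and Theorem 1 applies.

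**(a), necessity.** This argument is valid for any interference graph. Let a cycle $i_0\to i_1\to\dots\to i_T=i_0$ violate (13), and extend $(i_t)$ periodically. Let $b$ be the product of the exponents along the cycle, and let $\Lambda<b$ be the product of the numbers $1+d_i$ along it.

Take $w=0$, $x_{i_0}(0)$ large and $S_t=\{i_{t+1}\}$. If Link $i_{t+1}$ fails in slot $t$, then

$$|x_{i_{t+1}}(t+1)|\ge c_{i_{t+1}i_t}\,|x_{i_t}(t)|^{b_{i_{t+1}i_t}}.$$

Composing over a period and using (D.1), we get $\ln|x(sT)|\ge b^s$ on $E_{sT}$. If (4) held, Lemma 2 would give $mb^s\le C_0\Lambda^s\ln M$ for all $s$, which is false.

**(b), sufficiency.** If the only cycles are loops, the subsystems can be ordered so that (12) has the form (9), with $\varphi_i(x_i)=c_{ii}|x_i|^{b_{ii}}$ and $D_i=d_i$. Then (14) holds with $Y_i=\langle\cdot\rangle$ and $b_i=b_{ii}$, and Proposition 1 applies.

**(b), necessity.** If $b_{ii}>1+d_i$, apply the necessity argument of (a) to the loop at $i$.

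Otherwise, let $\mathcal C$ be the vertex set of a simple cycle with at least two vertices. Let $b>1$ and $c>0$ be the smallest exponent and the smallest coefficient over all arcs. Take $w=0$, and let $\zeta_k$ be the second smallest of the numbers $|x_i(k)|$, $i\in\mathcal C$.

Suppose that $\zeta_k\ge1$ and that at most one link delivers in slot $k$. For each $i\in\mathcal C$, either $i$ or its predecessor on the cycle has a state of magnitude at least $\zeta_k$. Both have an arc to $i$. Hence $x_i(k+1)\ge c\,\zeta_k^b$ for all $i\in\mathcal C\setminus R(k)$, and so $\zeta_{k+1}\ge c\,\zeta_k^b$.

Every two links interfere, so independent sets have at most one element. In each slot, the conditional probability that at most one link delivers is therefore at least $\rho_*$, whatever the powers. For large $\zeta_0$, (D.1) gives

$$\mathbb E\{|x(k)|^m\}\ge\rho_*^k\exp(mb^k).$$

For any $m$ and $M$, this exceeds $M^{k+1}$ when $k$ is large. The WNCS is thus explosive. ∎
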